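# Threshold Access Minimizes Moments of AoI for Active and Passive Users up to a Constant Factor under a Common Gaussian Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) in the random access network of Fan, Zhong, Hou and Kam. It has $C$ clusters of $N$ active users, and passive users who can listen only when all active users are silent. There is no feedback and no common clock. When active users act independently, an active AoI of order $N$ forces a passive AoI exponential in $C$. We determine how far this can be improved under one added assumption: each active user observes a common white Gaussian signal in its own Gaussian noise, at signal-to-noise ratio $\gamma>0$. Our lower bound allows unlimited memory and a different rule for each user. For all $N$ and $C$, a memoryless threshold rule matches any strategy in both AoI moments, up to a factor depending only on $\gamma$ and the order of the moment. In particular, if the mean active AoI is at most $AN$ for a fixed $A>e$, then the optimal mean passive AoI is $C^{1/\gamma+o(1)}$, uniformly in $N$.

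## I. Introduction

Sensors that broadcast status updates often share their spectrum with devices that only listen, such as jammer detectors and radio telescopes. Both kinds of users need fresh information, and their needs conflict. Fan, Zhong, Hou and Kam [1] modeled this conflict as the minimization of a weighted sum of AoI moments. They optimized a two-state Markov transmission process under a second-order approximation.

Later studies obtain gains from richer transmission processes. The Wait-and-Go model of [2] adds a waiting period after each transmission. Zhu et al. [3] show, without passive users, that the best backoff rule lowers the asymptotic mean AoI from $eN$ to $2.156N$. In all of these schemes, the users act independently. A passive user must then wait until every cluster happens to be silent, which takes time exponential in $C$ at constant throughput per cluster.

Active users are sensors, however, and sensors in one environment make correlated measurements. This lets them fall silent together without exchanging a message. We therefore add to the model of [1] a common Gaussian signal, which each user sees through independent noise, and ask for the best possible use of it.

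There are two difficulties. First, a user may combine arbitrarily many observations, so a lower bound must be independent of their number. Second, the correlation that aligns silences also aligns transmissions, which causes collisions.

We prove an inequality that quantifies the second effect, and use it to show that a threshold on a single observation is optimal up to a constant factor. Three consequences, for fixed $\gamma$, are listed below. Here $F$ is the objective of [1], with a fixed moment $z$ and a fixed weight in $(0,1)$.

| Quantity | Independent users | Common observation |
|---|---|---|
| Best mean passive AoI, given mean active AoI at most $AN$, for fixed $A>e$ | $e^{\Theta(C)}$ | $C^{1/\gamma+o(1)}$ |
| Best mean active AoI, given mean passive AoI at most a fixed $P\ge14$ | $\Theta(NC)$ | $\Theta(N\ln C)$, if $\ln N\ge(\ln C)^2/(2\gamma)$ |
| Range in which $F=O(N^z)$ is achievable | $C=O(\ln N)$ | $C\le N^{\gamma}e^{O(\sqrt{\ln N})}$ |

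The closest earlier work is on non-interactive correlation distillation [4], [5]. There, $k$ players see $\rho$-correlated copies of a random bit string and try to agree on a fair bit. Their best success probability is $k^{-(\rho^{-2}-1)+o(1)}$ [5]. With $\rho^2=\gamma/(1+\gamma)$, this exponent is $1/\gamma$. For bounded $N$, the first row of the table is thus essentially a Gaussian form of that result.

For growing $N$, the problem changes. Clusters can be busy in a constant fraction of slots while the passive AoI stays bounded, so a lower bound must account for collisions. That lower bound, and the resulting tradeoff for all $N$ and $C$, are the contributions of this paper.

The main proof borrows an idea of Eldan and Lee [6] and Lehec [7], who combine semiconvexity with the Föllmer drift [8] to prove anti-concentration. Here the drift is steered toward silence and tested against the probability that a cluster is busy. A related link between the spread and the lower tail of a convex function appears in [9]. Threshold rules based on private channel gains are used in channel-aware ALOHA [10].

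Section II describes the model, and Section III gives the lower bounds. Section IV proves the near-optimality of threshold rules and derives the tradeoff. Section V works out an example, and Section VI concludes.

## II. System Setting

The network is that of [1]. Time is slotted, and there are $C\ge1$ clusters of $N\ge2$ active users. An active user delivers a fresh packet in a slot if it is the only transmitter in its cluster. A passive user makes a detection in a slot if none of the $CN$ active users transmits. The AoI of a user is set to $1$ at each of its deliveries or detections, and otherwise grows by $1$.

We now describe the added assumption. An ambient signal $(X_t)_{t\in\mathbb Z}$ consists of i.i.d. standard Gaussian vectors of any fixed dimension. Active user $n$ observes
$$Y_{n,t}=\sqrt\gamma\,X_t+Z_{n,t},$$
where the $Z_{n,t}$ are i.i.d. standard Gaussian vectors. User $n$ also has a private stationary process $(U_{n,t})_{t\in\mathbb Z}$. The signal, the noises and the $CN$ private processes are mutually independent.

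A *strategy* gives each user $n$ a measurable $\{0,1\}$-valued rule $f_n$. The user transmits in slot $t$ if and only if
$$f_n\big((Y_{n,t-j},U_{n,t-j})_{j\ge0}\big)=1.$$
Rules that ignore $Y$ include the schemes of [1]–[3] in steady state, as well as protocol sequences with independent uniform offsets. The rules cannot depend on $t$. This expresses the absence of a common clock, with which users could simply reserve slots for listening.

Let $AoI_a$ be the steady-state AoI of a uniformly chosen active user, and let $AoI_p$ be that of a passive user. For a positive integer $z$ and $w\in[0,1]$, the objective of [1] is
$$F=wE[AoI_a^z]+(1-w)E[AoI_p^z].$$

Let $m_a$ be the per-slot delivery probability, averaged over active users, and let $m_p$ be the per-slot detection probability. The throughput per cluster is $\eta=Nm_a$. The *busy probability* $q$ is the probability that a uniformly chosen cluster has at least one transmitter in a given slot. Thus $\eta\le q\le1-m_p$.

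Write $\varphi$ and $Q$ for the standard Gaussian density and upper tail, and let $H=\varphi/Q$. We use the standard facts $H(x)>x$ and $0<H'(x)<1$ [11]. Since $H(0)<1$ and $H=-(\ln Q)'$, they give, for $x,\alpha\ge0$,
$$H(x)\le x+1,\qquad Q(x)\ge\tfrac12e^{-x-x^2/2},\qquad Q(\alpha+x)\le Q(\alpha)e^{-\alpha x-x^2/2}.\tag{1}$$

In the *threshold strategy* $(b,p)$, each user looks only at the first coordinate of its current observation. It transmits with probability $p$ if that coordinate is at least $b$, and otherwise stays silent. With $\xi\sim\mathcal N(0,1)$ and $g(\xi)=pQ(b-\sqrt\gamma\,\xi)$, this strategy has
$$\eta=E[Ng(1-g)^{N-1}],\qquad q=1-E[(1-g)^N],\qquad m_p=E[(1-g)^{CN}].$$

## III. Lower Bounds on AoI

We first relate the moments of AoI to $m_a$ and $m_p$.

**Lemma 1.** *Let $i\in\{a,p\}$. Every strategy satisfies $E[AoI_i^z]\ge m_i^{-z}/(z+1)$. Every threshold strategy satisfies $E[AoI_i]=1/m_i$ and $E[AoI_i^z]\le z!\,m_i^{-z}$.*

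*Proof.* Consider a user with per-slot success probability $m$. An AoI of $k$ requires a success in one specified slot, so $\Pr(AoI\le x)\le mx$. Hence
$$E[AoI^z]\ge\int_0^{1/m}zx^{z-1}(1-mx)\,dx=\frac{m^{-z}}{z+1}.$$
For active users, average this bound using the convexity of $m\mapsto m^{-z}$.

Under a threshold strategy, successes are i.i.d. over time. The AoI is then geometric, and $E[AoI(AoI+1)\cdots(AoI+z-1)]=z!\,m^{-z}$. ∎

Suppose that the users ignore their observations, and that user $n$ transmits with probability $\lambda_n$. Then $m_p=\prod_n(1-\lambda_n)\le e^{-CNm_a}$, so Lemma 1 gives
$$\ln\big(2E[AoI_p]\big)\ge\frac{CN}{2E[AoI_a]}.\tag{2}$$
This proves the lower bounds for independent users in the table. Slotted ALOHA attains them with transmission probabilities $1/N$, $1/(2CN)$ and a small constant times $1/N$, respectively.

The next theorem is the counterpart of (2) for users who use their observations. Throughout, let $\Gamma=9+4\gamma$.

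**Theorem 1.** *Consider any strategy with $m_a,m_p>0$. Let $\ell=\ln(1/m_p)$ and $J=\ln(e/q)$. Then*
$$\eta\,(\ln C-\gamma\ell)\le\Gamma q\big(J+\sqrt{J\ell}\big).$$

*Proof.* See Appendix B. ∎

The theorem has the following interpretation. High throughput requires the load of a cluster to stay near one over a sizable set of signal values. Silence requires it to fall to about $1/C$ elsewhere. Noise limits how quickly the logarithm of the load can bend downward, which accounts for the term $\gamma\ell$. Any further drop requires a steep slope where the load is near one, and this reduces throughput.

## IV. AoI Optimization

We now show that memory, additional observations and user identities together improve on threshold strategies by at most a constant factor.

**Theorem 2.** *Let $\gamma>0$, $N\ge2$ and $C\ge1$. For every strategy with $m_a,m_p>0$, there is a threshold strategy with*
$$m_a'\ge\frac{m_a}{480\,\Gamma},\qquad m_p'\ge\frac{m_p}{5}.$$
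*For every $z$, its active and passive $z$-th moments exceed those of the given strategy by factors of at most $(z+1)!\,(480\Gamma)^z$ and $(z+1)!\,5^z$, respectively.*

Consequently, for every $w$, a search over $(b,p)$ minimizes $F$ up to a factor that does not depend on $N$, $C$ or $w$.

The proof uses two lemmas. The first is a relative of Borell's theorem on the extremality of half-spaces [12].

**Lemma 2.** *Consider any strategy with $m_a,m_p>0$ and busy probability $q$. The threshold strategy $(b,1)$ with busy probability $q$ has detection probability at least $m_p$.*

*Proof.* See Appendix C. ∎

The strategy in Lemma 2 may suffer many collisions, so we also need $p<1$. Let $\alpha_0=Q^{-1}(1/(6N))>0$. For $0\le\alpha\le\alpha_0$ and $y\ge1$, let $\pi(\alpha,y)$ be the threshold strategy with
$$b=\alpha+\sqrt\gamma\,y,\qquad p=\frac1{6NQ(\alpha)}.$$

**Lemma 3.** *The strategy $\pi(\alpha,y)$ has the following properties.*

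1. *If $0<\delta\le1/(\sqrt\gamma(\alpha+1))$, then its throughput is at least $\delta\varphi(y+\delta)/12$.*
2. *Let $\ell\ge0$ and $\Delta=\sqrt{2\ell}+y-1$. If $\alpha\sqrt\gamma\,\Delta+\gamma\Delta^2/2\ge\ln C$, then its detection probability is at least $e^{-\ell}/5$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Let $\eta,q,\ell,J$ refer to the given strategy, and put $\sigma=q\sqrt J/\eta$. Then $\sigma\ge\sqrt J\ge1$, and Theorem 1 reads
$$\ln C\le\gamma\ell+\Gamma\sigma(\sqrt J+\sqrt\ell).\tag{3}$$
Define
$$y=\sqrt{2J-\ln J},\qquad\alpha=\frac{4\Gamma\sigma}{\sqrt\gamma},\qquad\delta=\frac1{5\Gamma\sigma}.$$
We have $J+1\le y^2\le2J$ and $\varphi(y)=q\sqrt J/(e\sqrt{2\pi})$. Since $\sqrt\gamma\le\Gamma\sigma$, we also have $\delta\le1/(\sqrt\gamma(\alpha+1))$. Finally, $\delta\le1/(45\sqrt J)$ gives $y\delta+\delta^2/2<0.04$, so $\varphi(y+\delta)\ge q\sqrt J/8$. Therefore
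$$\frac{\delta\varphi(y+\delta)}{12}\ge\frac{\eta}{480\,\Gamma}.\tag{4}$$

Let $(b,1)$ be the strategy of Lemma 2, and write $b=\alpha_0+\sqrt\gamma\,y_0$. There are three cases.

*Case 1: $\alpha\le\alpha_0$.* Use $\pi(\alpha,y)$. The throughput bound follows from Lemma 3 and (4). Since $y\ge\sqrt2$, we have $y-1\ge y/4\ge\sqrt J/4$. Hence $\Delta=\sqrt{2\ell}+y-1$ is at least both $\sqrt{2\ell}$ and $(\sqrt J+\sqrt\ell)/4$. By (3), the condition in part 2 of Lemma 3 holds, so $m_p'\ge m_p/5$.

*Case 2: $\alpha>\alpha_0$ and $y_0\le y$.* Use $\pi(\alpha_0,y)$. Part 1 of Lemma 3 applies with the same $\delta$, so (4) again bounds the throughput. This strategy has $p=1$ and a threshold of at least $b$. Lemma 2 therefore gives $m_p'\ge m_p$.

*Case 3: $\alpha>\alpha_0$ and $y_0>y$.* Use $(b,1)$, for which $m_p'\ge m_p$. When $\xi\le y_0$, we have $g(\xi)\le1/(6N)$, and so
$$Ng(1-g)^{N-1}\ge\tfrac56Ng\ge\tfrac56\big(1-(1-g)^N\big).$$
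Moreover, $\Pr(\xi>y_0)\le\varphi(y)/y\le q/6$. The throughput is thus at least $\frac56(q-q/6)\ge\eta/2$.

The bounds on the moments follow from Lemma 1. ∎

We next make the tradeoff explicit. For fixed $\gamma$, the two parts of the following theorem match up to constants when the mean active AoI is of order between $N$ and $N\sqrt{\ln N}$.

**Theorem 3.**

1. *If a strategy has $E[AoI_a]\le AN$ and $E[AoI_p]\le P$, then*
$$\ln C\le\gamma\ln(2P)+5\Gamma A\sqrt{\ln(2P)}.$$
2. *Suppose that $0\le A\le\sqrt{2\gamma\ln N}$, $P\ge1$ and*
$$\ln C\le\gamma\ln P+A\sqrt{\ln P}.$$
*Then some threshold strategy has $E[AoI_a]\le223(1+\sqrt\gamma+A)N$ and $E[AoI_p]\le5P$.*

*Proof.* For part 1, Lemma 1 gives $\eta\ge1/(2A)$ and $\ell\le\ln(2P)$. Since $q\sqrt J\le qJ\le1$, Theorem 1 yields
$$\ln C\le\gamma\ln(2P)+2\Gamma A\big(1+\sqrt{\ln(2P)}\big).$$
The claim follows because $P\ge1$.

For part 2, let $\alpha=A/\sqrt{2\gamma}\le\sqrt{\ln N}$. By (1), $Q(\alpha)\ge e^{-\alpha^2}/(2\sqrt e)\ge1/(6N)$, so $\alpha\le\alpha_0$. Apply Lemma 3 to $\pi(\alpha,1)$ with $\ell=\ln P$ and $\delta=1/(1+\sqrt\gamma+A)$. This gives $m_p\ge1/(5P)$ and $\eta\ge\delta\varphi(2)/12\ge\delta/223$. Lemma 1 completes the proof. ∎

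**Corollary 1.** *Fix $\gamma>0$.*

1. *Fix $A>e$. Subject to $E[AoI_a]\le AN$, the infimum of $\ln E[AoI_p]$ is $\gamma^{-1}\ln C\pm O(\sqrt{\ln C})$ as $C\to\infty$, uniformly in $N$.*
2. *Fix $P\ge14$, and let $C\to\infty$ with $\ln N\ge(\ln C)^2/(2\gamma)$. Subject to $E[AoI_p]\le P$, the infimum of $E[AoI_a]$ is $\Theta(N\ln C)$.*
3. *Fix $z$ and $w\in(0,1)$, and let $N\to\infty$. Then $\inf F=O(N^z)$ if and only if $\ln C\le\gamma\ln N+O(\sqrt{\ln N})$.*

*Proof.* All three lower bounds follow from part 1 of Theorem 3. For the third, note that $F=O(N^z)$ forces both mean ages to be $O(N)$, by Jensen's inequality.

For achievability in item 1, take $p=1/N$ and fix $b<0$ with $Q(b/\sqrt{1+\gamma})\ge e/A$. Since $g\le1/N$,
$$\eta\ge\frac{E[Ng]}e=\frac{Q(b/\sqrt{1+\gamma})}{e}\ge\frac1A.$$
Let $x=(\sqrt{2\ln C}-b)/\sqrt\gamma$. For $\xi\le-x$, we have $CNg\le CQ(\sqrt{2\ln C})\le1/2$. Hence $m_p\ge Q(x)/2$, and (1) gives the claim.

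For item 2, apply part 2 of Theorem 3 with $(A,P)=(\ln C,e)$. For item 3, apply it with $P=N$ and a constant $A$, and use Lemma 1. ∎

The strategy used for item 2 has $g\ge1/(6N)$ whenever $\xi\ge1$. Its busy probability is therefore bounded away from zero, although its passive AoI is bounded. This shows that item 1 cannot be deduced from a lower bound on the users' activity alone.

The improvement is large even in the range $N>C+4$ of the main theorem of [1]. Take $C=N-5$, with fixed $\gamma\ge1$, $z$ and $w\in(0,1)$. By (2), independent users have $F^{1/z}=\Omega(N^2/\ln N)$. By item 3, a threshold strategy has $F^{1/z}=O(N)$.

## V. Numerical Example

The constants above are not optimized, and gains appear at moderate sizes. Let $N=7$, $C=20$ and $\gamma=4$. Suppose that the mean active AoI may exceed that of the best slotted ALOHA by at most $10\%$.

- **Slotted ALOHA.** The transmission probability must satisfy $\lambda(1-\lambda)^6\ge0.0515$, which forces $\lambda>0.09$. Hence $E[AoI_p]>0.91^{-140}>5\times10^5$.
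- **Threshold strategy $(-3,1/7)$.** The throughput is at least $Q(-3/\sqrt5)(6/7)^6>0.91\,(6/7)^6$, so the requirement is met. Restricting to $\xi\le-2.5$ gives $m_p\ge Q(2.5)(1-20Q(2))$, and hence $E[AoI_p]<300$.

## VI. Conclusion

In the active/passive network of [1], independence makes the passive AoI exponential in the number of clusters whenever the active AoI is of order $N$. A common Gaussian observation reduces this cost to a polynomial, whose exponent $1/\gamma$ is optimal for every cluster size. Over the whole tradeoff, threshold strategies are optimal up to a factor depending only on $\gamma$ and $z$. The best value of that factor, and the corresponding tradeoff for non-Gaussian signals, are left open.

## Appendix

### A. Reduction to Finitely Many Observations

Fix a slot. Given the whole ambient signal, the users decide independently. Let $g_n$ be the conditional probability that user $n$ transmits, and let $c(n)$ be its cluster. Define
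$$D_n=g_n\prod_{j\in c(n)\setminus\{n\}}(1-g_j),\qquad D=\frac1C\sum_nD_n,\qquad\Psi=\frac1C\sum_c\Big(1-\prod_{n\in c}(1-g_n)\Big).$$
Then $0\le D\le\Psi\le1$, and
$$\eta=E[D],\qquad q=E[\Psi],\qquad m_p=E\Big[\prod_n(1-g_n)\Big].\tag{5}$$

Enumerate the scalar coordinates of the signal up to the fixed slot. Replace $f_n$ by its conditional expectation given user $n$'s observations of the first $d$ coordinates, and truncate the result to $[1/d,1-1/d]$. By martingale convergence, the resulting functions $g_n$ converge in $L^1$ to the original ones as $d\to\infty$. Hence the three quantities in (5) converge.

The inequality of Theorem 1 is continuous in these quantities. So is that of Lemma 2, because the busy probability of $(b,1)$ decreases continuously and strictly from $1$ to $0$ as $b$ grows. It thus suffices to prove both when
$$g_n(x)=E[f_n(\sqrt\gamma\,x+Z)],\qquad x\in\mathbb R^d,$$
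where $Z$ is standard Gaussian and $f_n$ is bounded away from $0$ and $1$. The expectations in (5) are then over a standard Gaussian $X\in\mathbb R^d$.

Each such $g_n$ has bounded derivatives of all orders. We need two further properties. First,
$$\ln g_n(x)+\tfrac\gamma2|x|^2=\ln E\big[f_n(Z)e^{\sqrt\gamma\langle x,Z\rangle}\big]$$
is convex in $x$. Therefore, for all $x$ and $v$,
$$\ln g_n(x+v)\ge\ln g_n(x)+\langle\nabla\ln g_n(x),v\rangle-\tfrac\gamma2|v|^2.\tag{6}$$

Second, the derivative of $g_n$ along a unit vector $u$ is $\sqrt\gamma\,E[f_n(\sqrt\gamma\,x+Z)\langle Z,u\rangle]$. Among $[0,1]$-valued functions of $Z$ with mean $g_n(x)$, this expectation is maximized by the indicator of $\{\langle Z,u\rangle\ge Q^{-1}(g_n(x))\}$. This gives the gradient bound of Bakry and Ledoux [13],
$$|\nabla g_n|\le\sqrt\gamma\,\varphi\big(Q^{-1}(g_n)\big).\tag{7}$$

### B. Proof of Theorem 1

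Let $G=\sum_ng_n$, where the sum is over all $CN$ users.

*Step 1: a pointwise inequality.* Differentiating $\Psi$ gives
$$\nabla\Psi=\frac1C\sum_nD_n\nabla\ln g_n.$$
Apply (6), then $g_n\ge D_n$, and then the log-sum inequality. For all $x$ and $v$, we obtain
$$\begin{aligned}-\langle\nabla\Psi(x),v\rangle&\ge\frac1C\sum_nD_n(x)\Big(\ln\frac{D_n(x)}{g_n(x+v)}-\frac\gamma2|v|^2\Big)\\&\ge D(x)\Big(\ln\frac{C\,D(x)}{G(x+v)}-\frac\gamma2|v|^2\Big).\end{aligned}\tag{8}$$

*Step 2: a drift toward silence.* For $s\in[0,1]$, let
$$h(s,x)=E\big[e^{-G(x+\sqrt{1-s}\,Z)}\big].$$
This function solves $\partial_sh+\frac12\nabla^2h=0$, where $\nabla^2$ is the Laplacian in $x$. It is at least $e^{-CN}$ and has bounded spatial derivatives, so $\nabla\ln h$ is bounded and Lipschitz in $x$.

Let $B$ be a standard Brownian motion in $\mathbb R^d$, with filtration $(\mathcal F_s)$. Let $R$ be the strong solution of
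$$dR_s=dB_s+u_s\,ds,\qquad u_s=\nabla\ln h(s,R_s),\qquad R_0=0.$$
Define
$$v=\int_0^1u_s\,ds,\qquad\tau=\int_0^1|u_s|^2ds,\qquad W=-\int_0^1\langle u_s,dB_s\rangle.$$
Then $R_1=B_1+v$ and $|v|^2\le\tau$.

Itô's formula gives $d\ln h(s,R_s)=\langle u_s,dB_s\rangle+\frac12|u_s|^2ds$. Also, $h(0,0)\ge m_p$, because $e^{-G}\ge\prod_n(1-g_n)$. Integrating over $[0,1]$ yields
$$G(R_1)+\frac\tau2=W-\ln h(0,0)\le W+\ell.\tag{9}$$
Write $W_+=\max(W,0)$. Both terms on the left of (9) are nonnegative, and $\ln(1+\ell)\le\sqrt\ell$. Hence
$$\tfrac12|v|^2\le\ell+W_+,\qquad\ln G(R_1)\le\ln(1+\ell+W_+)\le\sqrt\ell+W_+.\tag{10}$$

*Step 3: integration by parts.* From now on, $D$ and $\Psi$ are evaluated at $B_1$, which is standard Gaussian. Itô's formula gives the representation
$$\Psi=q+\int_0^1\big\langle E[\nabla\Psi\mid\mathcal F_s],dB_s\big\rangle.$$
Since $u$ is bounded and adapted, the Itô isometry yields
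$$E[\Psi W]=-E\langle\nabla\Psi,v\rangle.$$

Put $x=B_1$ in (8), take expectations, and use (10). This gives
$$\eta(\ln C-\gamma\ell)\le E[\Psi W]+(1+\gamma)E[DW_+]+\eta\sqrt\ell-E[D\ln D].$$
By Jensen's inequality, $-E[D\ln D]\le\eta\ln(e/\eta)$. This is at most $qJ$, because $x\ln(e/x)$ increases on $(0,1]$ and $\eta\le q$. Using $D\le\Psi$ and $J\ge1$, we obtain
$$\eta(\ln C-\gamma\ell)\le(2+\gamma)E[\Psi W_+]+q\big(J+\sqrt{J\ell}\big).\tag{11}$$

*Step 4: bounding $E[\Psi W_+]$.* Let $0<\beta\le1/2$. The exponential martingale satisfies $E[e^{\beta W-\beta^2\tau/2}]=1$. By (9), $\tau/2\le W+\ell$, so $E[e^{\beta(1-\beta)W}]\le e^{\beta^2\ell}$. It follows that
$$E\big[e^{\beta(1-\beta)W_+}\big]\le2e^{\beta^2\ell}.$$
Apply Jensen's inequality under the probability measure with density $\Psi/q\le1/q$. This gives
$$\beta(1-\beta)\frac{E[\Psi W_+]}q\le\ln\frac2q+\beta^2\ell\le J+\beta^2\ell.$$
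Thus $E[\Psi W_+]\le2q(J/\beta+\beta\ell)$. Choosing $1/\beta=2+\sqrt{\ell/J}$, we get
$$E[\Psi W_+]\le4q\big(J+\sqrt{J\ell}\big).$$
Substituting into (11) proves the theorem, since $4(2+\gamma)+1=\Gamma$. ∎

### C. Proof of Lemma 2

We first replace all users by a single Lipschitz function. Define $a_n(x)$ by $Q(a_n)=1-g_n$. By (7) and the symmetry of $\varphi$, we have $|\nabla a_n|\le\sqrt\gamma$. Let $\Lambda=-\ln Q$, and define $a(x)$ by
$$\Lambda(a)=\frac1{CN}\sum_n\Lambda(a_n).$$

The derivative of $H\circ\Lambda^{-1}$ at $\Lambda(x)$ is $H'(x)/H(x)=H(x)-x$, which is decreasing. Hence $H\circ\Lambda^{-1}$ is concave, and
$$H(a)|\nabla a|\le\frac{\sqrt\gamma}{CN}\sum_nH(a_n)\le\sqrt\gamma\,H(a).$$
So $a$ is $\sqrt\gamma$-Lipschitz.

Let $V=Q(a(X))^N$. This is the geometric mean of the $C$ conditional probabilities that a cluster is silent. Therefore $E[V^C]=m_p$, and the AM–GM inequality gives $E[V]\le1-q$.

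Next, we pass to one dimension. Let $\Phi=1-Q$. The Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell [14] states that the $r$-neighborhood of a set of Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+r)$. Applied to the sublevel sets of $a$, it shows that the nondecreasing function
$$T(x)=\inf\{u:\Pr(a(X)\le u)\ge\Phi(x)\}$$
is $\sqrt\gamma$-Lipschitz. Since $T(\xi)$ has the law of $a(X)$, we may take $V=Q(T(\xi))^N$.

For the strategy $(b,1)$, the corresponding variable is $V_b=Q(\sqrt\gamma\,\xi-b)^N$. Choose $b$ with $E[V_b]=E[V]$. The function $T(\xi)-(\sqrt\gamma\,\xi-b)$ is continuous and nonincreasing. It vanishes at some $\xi_0$, since otherwise the two means would differ.

Let $v_0$ be the common value of $V$ and $V_b$ at $\xi_0$. Then $V_b\ge V\ge v_0$ for $\xi\le\xi_0$, and $V_b\le V\le v_0$ for $\xi\ge\xi_0$. In both cases,
$$V_b^C-V^C\ge CV^{C-1}(V_b-V)\ge Cv_0^{C-1}(V_b-V).$$
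Taking expectations gives $E[V_b^C]\ge m_p$.

This threshold strategy has busy probability $1-E[V]\ge q$. Raising $b$ until the busy probability equals $q$ can only increase the detection probability. ∎

### D. Proof of Lemma 3

Under $\pi(\alpha,y)$,
$$g(\xi)=\frac{Q\big(\alpha-\sqrt\gamma(\xi-y)\big)}{6NQ(\alpha)},\qquad g(y)=\frac1{6N}.$$

For part 1, let $\xi\ge y$. The derivative of $\ln g$ is positive and at most $\sqrt\gamma H(\alpha)\le\sqrt\gamma(\alpha+1)$. Hence $1/6\le Ng\le e/6<1/2$ on $[y,y+\delta]$. On this interval,
$$Ng(1-g)^{N-1}\ge Ng(1-Ng)\ge\frac1{12}.$$
The interval has probability at least $\delta\varphi(y+\delta)$, which proves the claim.

For part 2, let $\xi\le y-\Delta=1-\sqrt{2\ell}$. By (1),
$$g(\xi)\le\frac{e^{-\alpha\sqrt\gamma\Delta-\gamma\Delta^2/2}}{6N}\le\frac1{6CN},$$
so $(1-g)^{CN}\ge5/6$. On the unit interval $[-\sqrt{2\ell},\,1-\sqrt{2\ell}]$, we have $\xi^2\le2\ell+1$. This interval therefore has probability at least $\varphi(1)e^{-\ell}$. Since $\frac56\varphi(1)>\frac15$, the detection probability is at least $e^{-\ell}/5$. ∎
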